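# Decentralized strongly convex optimization under affine constraints: round complexity nearly linear in the number of active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few line limits of a power system are usually binding at the optimum. Yet known bounds on the number of communication rounds needed to find the optimum grow polynomially with condition numbers or with the dimension.

We consider $l$ agents that minimize a sum of smooth strongly convex functions under coupled affine equalities and inequalities. Let $s$ be the number of active or nearly active coupled constraints plus the number of shared variables. Let $\Lambda$ bound the number of agents and constraints, the conditioning of the data and the inverse accuracy. We allow unlimited local computation and count broadcast rounds.

Without shared variables, $O(s\log\Lambda\log^2 l)$ rounds suffice in expectation, with one vector per agent per round. With shared variables, a randomized protocol with messages of $\Lambda^{O(1)}$ bits needs $O(s)$ rounds. When $s$ is sufficiently small compared with the number $h$ of inequalities, $\Omega(s)$ rounds are necessary for both message lengths. In contrast, a deterministic method that only queries the agents' responses to prices needs $h-1$ queries to find the active constraint, even when $s=1$.

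## 1 Introduction

Dispatch in a power system must respect a flow limit on every line, although only a handful of lines are typically congested. Centralized solvers exploit this by screening constraints [6]. It is not clear that the same fact helps agents that keep their data local [5]. They do not know which lines are congested, and finding out might be as hard as solving the full problem.

Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov [1] modelled decentralized dispatch as a convex problem with coupled equalities, coupled inequalities and shared variables. They obtained the rate $O(1/N)$ after $N$ communication steps. Existing guarantees for such problems are of two kinds.

(i) First-order and ADMM-type methods [1, 7, 8] converge sublinearly, or linearly at a rate set by condition numbers or error bound constants. The later optimal first-order methods [2, 3] (see also [4]) treat equality constraints.

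(ii) Cutting plane, sampling and interior point methods [9–13] are insensitive to conditioning, but their number of rounds is polynomial in the dimension.

We show that for strongly convex costs and unlimited local computation, the number of broadcast rounds can be made nearly linear in the number of *active* constraints. The inactive constraints, the conditioning, the accuracy and the number of agents enter only through logarithms. The approach has three parts:

1. The problem is reduced to a search in a finite set of sparse price vectors.
2. Each agent chooses for itself the price at which it reports its response. A randomized rule prevents the agents from duplicating one another's information (Theorem 1).
3. With shared variables we have a saddle point problem, so there is no objective function by which to rank candidates. Each agent then compresses its monotone operator into an antisymmetric comparison of candidates, using a polynomially long message (Theorem 2).

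Theorem 3 gives lower bounds that are linear in the number of active constraints, provided this number is small enough compared with $h$. They hold for all protocols, with no span assumption.

Several ideas come from earlier work. Algorithm 1 uses the cuts of Dantzig–Wolfe decomposition [14] and a target level as in [15]. Halving a finite set of hypotheses is standard in distributed learning [16, 17]. Random proposals with logarithmically many rounds were used for allocation problems in [18]. The sampling estimate in Lemma 4 is the usual one behind Clarkson's method [13]. Pointer chasing arguments were applied to linear programming in [12]. The closest result in spirit that we know is [19], which bounds the oracle complexity of submodular minimization by the sparsity of the minimizer.

## 2 Problem Statement

We study the problem of [1] with $l\ge2$ agents:

$$
\begin{aligned}
\min_{x^k\in\mathcal X^k,\ \tilde x\in\tilde{\mathcal X}}\ &\sum_{k=1}^l f^k(x^k,\tilde x)\\
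\text{s.t. }&\sum_{k=1}^l(A^kx^k-b^k)=0,\qquad \sum_{k=1}^l(C^kx^k-d^k)\le0 .
\end{aligned}\tag{1}
$$

There are $m$ equalities and $h$ inequalities. Only agent $k$ knows $f^k,\mathcal X^k,A^k,b^k,C^k,d^k$, and the dimension of $x^k$ is arbitrary. The set $\tilde{\mathcal X}\subset\mathbb R^{\tilde n}$ is public and includes any shared affine constraints. We write

$$
r^k(x^k)=M^kx^k-\begin{pmatrix}b^k\\ d^k\end{pmatrix},\qquad M^k=\begin{pmatrix}A^k\\ C^k\end{pmatrix},\qquad \mathcal Y=\mathbb R^m\times\mathbb R^h_+,\qquad p=\tilde n+m+h .
$$

In one *round*, all agents simultaneously broadcast one message each. On a connected graph a round can be carried out by flooding. This takes as many neighbour exchanges as the diameter, with at most $l$ messages on a link in each exchange. Local computation is exact and free.

## 3 Mathematical setting

Norms are Euclidean or spectral, and $\log$ is binary. We collect all scales in one public number $\Lambda\ge\max\{l,p\}$.

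**Assumption 1.** The sets $\mathcal X^k$ and $\tilde{\mathcal X}$ are compact and convex. For every $k$:

1. $f^k$ is $\Lambda^{-1}$-strongly convex and has a $\Lambda$-Lipschitz gradient.
2. $\|M^k\|\le\Lambda$, and $\|\nabla f^k\|,\|r^k\|,\|\tilde x\|\le\Lambda$ on $\mathcal X^k\times\tilde{\mathcal X}$.

Problem (1) is feasible, and its coupled constraints have a Lagrange multiplier $y^*\in\mathcal Y$ with $\|y^*\|\le\Lambda$.

The solution of (1) is then unique. Call a coupled inequality *nearly active* if its slack at the solution is less than $1/\Lambda$.

**Assumption 2.** For a public integer $1\le s\le p$, at most $s-m-\tilde n$ coupled inequalities are nearly active.

A protocol *solves* (1) if every agent outputs its own $x^k$ and a common $\tilde x$, and the resulting point is within $1/\Lambda$ of the solution. We fix

$$
\sigma=\Lambda^{-11},\qquad \varepsilon=\Lambda^{-40},\qquad \gamma=\sigma\varepsilon^2/20,\qquad \tau=\gamma\Lambda^{-12}.
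$$

## 4 Saddle point formulation and candidate prices

### 4.1 Reduction to a finite search

For $z=(\tilde x,y)\in\mathcal Z=\tilde{\mathcal X}\times\mathcal Y$, define the response of agent $k$ and its saddle point operator by

$$
x^k(z)=\arg\min_{x^k\in\mathcal X^k}\{f^k(x^k,\tilde x)+\langle y,r^k(x^k)\rangle\},\qquad
T^k(z)=\begin{pmatrix}\nabla_{\tilde x}f^k(x^k(z),\tilde x)\\-r^k(x^k(z))\end{pmatrix}.
$$

Let $\Delta$ denote the difference between values at two points of $\mathcal Z$. Adding the optimality conditions for the two responses gives $\langle\Delta\nabla_{x^k}f^k+M^{k\top}\Delta y,\Delta x^k\rangle\le0$. With Assumption 1 this yields

$$
\langle\Delta T^k,\Delta z\rangle\ge\Lambda^{-1}\big(\|\Delta x^k\|^2+\|\Delta\tilde x\|^2\big),\qquad
\|\Delta x^k\|\le\Lambda^3\|\Delta z\|,\qquad \|\Delta T^k\|\le\Lambda^6\|\Delta z\|.\tag{2}
$$

Hence $T(z)=\sigma z+\sum_kT^k(z)$ is $\sigma$-strongly monotone and $\Lambda^8$-Lipschitz. Let $z_\sigma\in\mathcal Z$ be the unique point with

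$$
\langle T(z_\sigma),z-z_\sigma\rangle\ge0\qquad\text{for all }z\in\mathcal Z.\tag{3}
$$

Consider the points $z\in\mathcal Z$ with $\|z\|\le2\Lambda$ and at most $s-m-\tilde n$ nonzero inequality multipliers. They lie in at most $\Lambda^s$ coordinate subspaces of dimension $s$. We can therefore fix a public $\tau$-net $\mathcal C$ of this set, contained in it, with

$$
|\mathcal C|\le\Lambda^s(1+4\Lambda/\tau)^s=\Lambda^{O(s)}.
$$

We call its elements *candidates*.

**Lemma 1.** The responses to $z_\sigma$, together with its component $\tilde x$, are within $\Lambda^{-4}$ of the solution of (1). There is a candidate $z^\circ$ with $\|z^\circ-z_\sigma\|\le\tau$, and it satisfies

$$
\langle T(z^\circ),z-z^\circ\rangle\ge-\gamma\qquad\text{for all }z\in\mathcal C.\tag{4}
$$

*Proof.* By the optimality conditions for (1), the point $z^*=(\tilde x^*,y^*)$ satisfies (3) with $\sigma=0$, and the responses to it are optimal. Let $\delta$ be the distance in the first claim. Adding the two variational inequalities and using (2), we get

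$$
\Lambda^{-1}\delta^2\le\sigma\langle z_\sigma,z^*-z_\sigma\rangle\le\sigma\|z^*\|^2/4 .
$$

Thus $\delta\le\Lambda^{-4}$ and $\|z_\sigma\|\le\|z^*\|\le2\Lambda$.

The total residual $\sum_kr^k$ differs between the two points by at most $l\Lambda\delta\le\Lambda^{-2}$. So if an inequality is not nearly active, the corresponding coordinate of $T(z_\sigma)$ is positive. By (3), its multiplier in $z_\sigma$ is zero. Hence $z^\circ$ exists.

Finally, $\|T(z_\sigma)\|\le\Lambda^4$ and $\|z-z^\circ\|\le4\Lambda$. By (3), the left side of (4) is at least $-\Lambda^4\tau-4\Lambda^9\tau\ge-\gamma$. ∎

**Lemma 2.** Suppose a public list $\mathcal L\subset\mathcal C$ contains a point within $\varepsilon$ of $z^\circ$. Then the agents can solve (1) by each broadcasting $|\mathcal L|$ vectors of $O(p\log\Lambda)$ bits.

*Proof.* Let $e(z)=z-\operatorname{Proj}_{\mathcal Z}(z-T(z))$. Since $e(z_\sigma)=0$, we have $\|e(z)\|\le(2+\Lambda^8)\|z-z_\sigma\|$. The projection inequality and (3) give

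$$
\langle T(z)-T(z_\sigma)-e(z),\ z-z_\sigma-e(z)\rangle\le0,
$$

which implies the standard bound $\sigma\|z-z_\sigma\|\le(1+\Lambda^8)\|e(z)\|$.

For each $z\in\mathcal L$, agent $k$ broadcasts $T^k(z)$ with error at most $\varepsilon/l$. The agents pick the point $\hat z$ with the smallest computed $\|e\|$. Some point of $\mathcal L$ is within $2\varepsilon$ of $z_\sigma$, so $\|e(\hat z)\|\le\Lambda^{10}\varepsilon$ and $\|\hat z-z_\sigma\|\le\Lambda^{-10}$. By (2) and Lemma 1, the responses to $\hat z$ and its component $\tilde x$ solve (1). ∎

### 4.2 Comparison with price queries

Dual gradient methods, cutting plane methods and Dantzig–Wolfe decomposition learn about the problem by *price queries*. The method chooses $y\in\mathcal Y$ and receives the responses $x^k(y)$ with their costs and residuals. One might hope that such queries could halve $\mathcal C$ at every step. They cannot.

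**Proposition 1.** Let $h\ge2$, $l=2$, $m=\tilde n=0$, $s=1$ and $\Lambda=10h^2$. Every deterministic method needs at least $h-1$ price queries, in the worst case, to identify the active constraint.

*Proof.* Let $i_1,\dots,i_h$ be an ordering of the constraints, and let $\mathbf e_i$ be the coordinate vectors. Put $\alpha_t=1-t/(2h)$ and $\mu=1/\Lambda$. Agent 1 has a variable $x=(x_0,\dots,x_{h-1})$ in the unit simplex, and agent 2 has $\xi\in[-1,1]$. Set

$$
f^1=\frac\mu2\|x\|^2-\frac{x_0}2,\qquad r^1=x_0\mathbf 1-\sum_{t=1}^{h-1}\alpha_tx_t\mathbf e_{i_t},\qquad f^2=\frac{\xi^2}2-\xi,\qquad r^2=\xi\mathbf 1 .
$$

The response of agent 1 maximizes $\sum_tx_tv_t-\frac\mu2\|x\|^2$, where $v_0=\frac12-\mathbf 1^\top y$ and $v_t=\alpha_ty_{i_t}$. It has $x_t=0$ whenever $v_t\le\max v-\mu$.

At $y=\mathbf e_{i_h}$ the responses are $x_0=\xi=0$ and $x_t=1/(h-1)$ for $t\ge1$. Constraint $i_h$ is then active and the others have slack at least $1/(2h)$. So these responses are optimal, and both assumptions hold.

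At the $t$-th query $y$, an adversary lets $i_t$ be the index of the largest coordinate of $y$ among those not yet used. Let $u>t$.

- If $\mathbf 1^\top y<1/5$, then $v_0-v_u\ge1/10$.
- Otherwise $\max v-v_u\ge(\alpha_t-\alpha_{t+1})\|y\|_\infty\ge\mu$.

In both cases $x_u=0$, so the answer depends only on $i_1,\dots,i_t$. After $h-2$ queries, two choices for $i_h$ remain. ∎

## 5 Algorithms

Both algorithms keep a public set $S\subset\mathcal C$ and a public list $\mathcal L$, starting from $S=\mathcal C$ and $\mathcal L=\emptyset$. Let $S(c)=\{z\in S:\|z-c\|\le\varepsilon\}$. To *extract* $c$ means to append $c$ to $\mathcal L$ and delete $S(c)$ from $S$. Ties are broken by a fixed public rule. By Lemma 2, it is enough that $z^\circ$ leaves $S$ through an extraction.

### 5.1 Problems without shared variables

Let $\tilde n=0$, so that $z=y$, and write $y^\circ=z^\circ$. Each agent shifts its cost so that $\min f^k=0$. Define

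$$
\varphi^k(y)=\max_{x^k\in\mathcal X^k}\{-f^k(x^k)-\langle y,r^k(x^k)\rangle\},\qquad \varphi(y)=\frac\sigma2\|y\|^2+\sum_k\varphi^k(y).
$$

The function $\varphi^k$ is convex with gradient $T^k$, and $|\varphi^k|\le2\Lambda^2$ on $\mathcal C$.

For $c\in\mathcal C$, round the tangent of $\varphi^k$ at $c$ to an affine function $\ell^k_c$ that, on $\mathcal C$, lies below this tangent and within $\gamma/l$ of it. We call $\ell^k_c$ a *cut*. It can be written with $O(p\log\Lambda)$ bits.

Let $\psi^k$ be the maximum of $-2\Lambda^2$ and all cuts broadcast so far by agent $k$. The public model

$$
\psi(y)=\frac\sigma2\|y\|^2+\sum_k\psi^k(y)
$$

satisfies $\psi\le\varphi$ on $\mathcal C$. Progress at a level $\lambda$ is measured by

$$
Z(\lambda)=\sum_{y\in S}(\lambda-\psi(y))_+ .
$$

Put $q=100+\lceil\log l\rceil$. For a working level $\lambda'$ and the current model, define the weight of a candidate and the gain from a cut:

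$$
w(y)=(\lambda'-\psi(y))_+,\qquad g^k_c(y)=\min\{w(y),(\ell^k_c(y)-\psi^k(y))_+\}.
$$

Agent $k$ selects its cut by solving the following problem over distributions $\nu$ on $\mathcal C$:

$$
V^k=\max_\nu\ \sum_{y\in S}w(y)^{1/q}\big(\mathbb E_{c\sim\nu}\,g^k_c(y)\big)^{1-1/q}.\tag{5}
$$

The slightly concave power makes the agent spread its gains over many candidates.

> **Algorithm 1.** Start with $\lambda=2\Lambda^3+1$. While $Z(\lambda)\ge\gamma$, perform the following *phase*.
>
> 1. Set $W=Z(\lambda)/2$ and choose $\lambda'<\lambda$ with $Z(\lambda')=W$.
> 2. If $\sum_{y\in S(c)}w(y)>W/4$ for some $c\in S$, extract $c$ and end the phase.
> 3. Otherwise repeat the following round. Every agent $k$ independently draws $c$ from a maximizer in (5). It broadcasts $\ell_c^k$, and $V^k$ rounded up to a multiple of $W/(8l)$. All agents update $\psi$. Stop once the broadcast numbers sum to at most $W/4$.
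> 4. If now $Z(\lambda')>W/2$, set $\lambda=\lambda'$.
>
> Finally apply Lemma 2, with one round for each point of $\mathcal L$.

### 5.2 The general problem

Agent $k$ rounds $T^k$ on $\mathcal C$ to a map $F^k$ with values in a public grid $\mathcal G$. The rounding error is at most $\gamma/(4l\Lambda)$, and $\log|\mathcal G|=O(p\log\Lambda)$. Put $\gamma'=\gamma/l$. By (2),

$$
\langle F^k(z)-F^k(z'),z-z'\rangle\ge-2\gamma'\qquad\text{for all }z,z'\in\mathcal C.\tag{6}
$$

Lemma 4 below turns such a map into a short message. From it, all agents decode a function $\theta^k$ on $S\times S$ that is *antisymmetric*: $\theta^k(z,z')=-\theta^k(z',z)$.

> **Algorithm 2.** Given $Q\ge2$, put $N=\lfloor\log|\mathcal C|/\log Q\rfloor+1$. For $t=0,\dots,N-1$, with $U=|\mathcal C|Q^{-t}$:
>
> 1. While $|S(c)|>U/(4Q)$ for some $c\in S$, extract $c$.
> 2. Every agent $k$ broadcasts the message of Lemma 4 for $F^k$ restricted to $S$, with $\delta=1/(12QlN)$ and fresh random coins. All agents form
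> $$\theta(z,z')=\frac\sigma2\big(\|z\|^2-\|z'\|^2\big)+\sum_k\theta^k(z,z').$$
> 3. Keep in $S$ only those $z$ for which $\theta(z,z')\ge0$ holds for at most $U/(2Q)$ points $z'\in S$.
>
> Finally apply Lemma 2 in a single round.

## 6 Analysis of the messages

### 6.1 Simultaneous choice of cuts

**Lemma 3.** During step 3 of Algorithm 1 the numbers $V^k$ do not increase. The step takes at most $2q^2+1$ rounds in expectation.

*Proof.* Weights and gains do not increase, so neither does $V^k$.

Consider one round, and mark values after it with a prime. Let $\bar g^k$ be the expected gain under the distribution used by agent $k$. Let $b$ be the expectation of the same, old, gains under a distribution that attains $V'^k$.

The function $t^{1-1/q}$ has infinite slope at zero. Optimality in (5) therefore implies that $b=0$ wherever $\bar g^k=0$. The first-order condition in (5) then reads

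$$
\sum_{y:\ \bar g^k>0}b\,(w/\bar g^k)^{1/q}\le V^k .
$$

Where $\bar g^k>0$, the weighted arithmetic-geometric mean inequality gives

$$
w'^{\,1/q}b^{1-1/q}\le\Big(1-\frac1q\Big)b\,(w/\bar g^k)^{1/q}+\frac1q\,w'(\bar g^k/w)^{1-1/q}.
$$

Put $a^k=\bar g^k/w\in[0,1]$, with $a^k=0$ where $w=0$. For $a\in[0,1]$ we have $a^{1-1/q}\le2a+2^{1-q}$, as one sees by comparing $a$ with $2^{-q}$. Since the new gains are at most the old ones, we obtain

$$
V'^k\le\Big(1-\frac1q\Big)V^k+\frac1q\sum_{y\in S}w'\,(2a^k+2^{1-q}).\tag{7}
$$

Let $c_k$ be the draw of agent $k$. Where $w>0$,

$$
w'=\Big(w-\sum_kg^k_{c_k}\Big)_+\le w\prod_k\big(1-g^k_{c_k}/w\big).
$$

By independence, $\mathbb Ew'\le w\prod_k(1-a^k)\le w/(1+\sum_ka^k)$. Equivalently,

$$
\mathbb Ew'\cdot\sum_ka^k\le w-\mathbb Ew' .
$$

Write $V=\sum_kV^k$ and $Z=\sum_yw\le W$. Summing (7) over $k$ and taking expectations gives

$$
\mathbb EV'\le\Big(1-\frac1q\Big)V+\frac2q(Z-\mathbb EZ')+\frac{l\,2^{1-q}}q\,W .
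$$

At every moment $V\le lW$, and the decrements of $Z$ are nonnegative and sum to at most $W$. So after $q^2$ further rounds from any state,

$$
\mathbb EV\le\big(le^{-q}+2/q+l\,2^{1-q}\big)W\le W/16 .
$$

With probability at least $1/2$ we then have $V\le W/8$. In that case the numbers broadcast in the next round sum to at most $W/4$. Repeating the argument in blocks of $q^2$ rounds proves the claim. ∎

### 6.2 Compression of a monotone map

Call $(z,g)$ and $(z',g')$ *compatible* if $\langle g-g',z-z'\rangle\ge-2\gamma'$. Call a map $F:S\to\mathcal G$ *admissible* if the points of its graph are pairwise compatible. By (6), the maps $F^k$ are admissible.

**Lemma 4.** Let $S,\mathcal G\subset\mathbb R^p$ be nonempty finite sets, let $\delta>0$, and let $J\ge16\delta^{-2}(1+\ln(|S||\mathcal G|))$ be an integer. There is a one-way protocol with public random coins in which the holder of an admissible $F$ sends $J$ points of its graph, and the receiver outputs an antisymmetric function $\theta$ on $S\times S$. For every admissible $F$ and every $z\in S$,

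$$
\Pr\big[\theta(z,z')>\langle F(z),z-z'\rangle+\gamma'\big]\le\delta,\tag{8}
$$

where the probability is over the coins and a uniform $z'\in S$.

*Proof.* Restrict the values of $\theta$ to $0$ and the numbers $\pm(\langle g,z-z'\rangle+\gamma')$ with $g\in\mathcal G$ and $z,z'\in S$. There are then finitely many deterministic protocols. By the minimax theorem, it suffices to achieve (8) on average over an arbitrary known distribution $\pi$ of pairs $(F,z)$.

*The message.* Let $\bar\pi(\cdot\mid F)$ be the average of $\pi(\cdot\mid F)$ and the uniform distribution on $S$. The sender draws $J$ independent points from $\bar\pi(\cdot\mid F)$ and sends them with their images. Call this message $M$.

*An auxiliary experiment.* Draw $F$ from its marginal under $\pi$. Given $F$, draw $M$ and $z\sim\bar\pi(\cdot\mid F)$ independently. Let $(F',z')$ be a conditionally independent copy of $(F,z)$ given $M$.

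For $\zeta\in S\times\mathcal G$, let $\beta_F(\zeta)$ be the probability, given $F$, that $(z,F(z))$ is incompatible with $\zeta$. Let $\beta$ be the maximum of $\beta_F(\zeta)$ over all $\zeta$ that are compatible with every point of $M$. A union bound gives $\Pr[\beta>t]\le|S||\mathcal G|e^{-Jt}$. Hence

$$
\mathbb E\beta\le\frac{1+\ln(|S||\mathcal G|)}J\le\frac{\delta^2}{16}.
$$

The graph of $F'$ contains the points of $M$, so $(z',F'(z'))$ is compatible with all of them. Given $(F,M,F',z')$, the point $z$ still has law $\bar\pi(\cdot\mid F)$. Therefore $(z,F(z))$ and $(z',F'(z'))$ are incompatible with probability at most $\delta^2/16$.

*The decoder.* Put $\theta(z,z)=0$. For each unordered pair of distinct points fix an order $(z,z')$, and condition on $M,z,z'$. The variables

$$
X=\langle F(z),z-z'\rangle+\gamma',\qquad X'=\langle F'(z'),z-z'\rangle-\gamma'
$$

are then independent. The number $\alpha=\Pr[X<X']$ is the conditional probability of incompatibility, and it does not depend on the chosen order.

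Let $\vartheta$ be the smallest point in the support of $X$ with $\Pr[X\le\vartheta]\ge\sqrt\alpha$. Then $\Pr[X<\vartheta]\le\sqrt\alpha$. By independence, $\Pr[X\le\vartheta]\Pr[X'>\vartheta]\le\alpha$, so also $\Pr[X'>\vartheta]\le\sqrt\alpha$.

Set $\theta(z,z')=\vartheta$ and $\theta(z',z)=-\vartheta$. The event in (8) is $X<\vartheta$ for the first order and $X'>\vartheta$ for the second. In the auxiliary experiment its probability is thus at most $\mathbb E\sqrt\alpha\le\delta/4$.

*Return to $\pi$.* We have $\pi(z\mid F)\le2\bar\pi(z\mid F)$ and $1/|S|\le2\Pr[z'\mid M]$. Passing to $(F,z)\sim\pi$ and a uniform $z'$ therefore multiplies the probability by at most $4$. ∎

## 7 Main results

### 7.1 Upper bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\tilde n=0$. Algorithm 1 solves (1) with probability one. Its expected number of rounds is

$$
O(s\log\Lambda\,\log^2l),
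$$

and each message has $O(p\log\Lambda)$ bits.

*Proof.* We first show that every phase multiplies $Z(\lambda)=2W$ by at most $7/8$. There are three cases.

- An extraction removes at least $W/4$.
- A change of level leaves at most $W$.
- Otherwise $Z(\lambda')$ has dropped by at least $W/2$. Then $Z(\lambda)$ has dropped at least as much, because $(\lambda-\psi)_+-(\lambda'-\psi)_+$ is nonincreasing in $\psi$.

Initially $Z(\lambda)\le|\mathcal C|(4\Lambda^3+1)$. So there are $O(s\log\Lambda)$ phases, and $\mathcal L$ has at most this many points. Lemma 3 gives the bound on the number of rounds.

Next we show that, as long as $y^\circ\in S$,

$$
\lambda\ge\varphi(y^\circ)+\gamma.\tag{9}
$$

This holds initially. Suppose step 4 is reached with $y^\circ\in S$ and $\lambda'<\varphi(y^\circ)+\gamma$. By (4), every $y\in S\setminus S(y^\circ)$ satisfies

$$
\frac\sigma2\|y\|^2+\sum_k\ell^k_{y^\circ}(y)\ \ge\ \varphi(y^\circ)+\langle T(y^\circ),y-y^\circ\rangle+\frac\sigma2\|y-y^\circ\|^2-\gamma\ \ge\ \varphi(y^\circ)+8\gamma\ >\ \lambda'.
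$$

Hence $\sum_kg^k_{y^\circ}(y)\ge w(y)$ for these $y$. Since $g^k_c\le w$, taking $\nu$ in (5) to be the point mass at $y^\circ$ gives $\sum_yg^k_{y^\circ}(y)\le V^k$.

The total weight outside $S(y^\circ)$ is therefore at most $\sum_kV^k\le W/4$. The weight inside is at most $W/4$, because step 2 made no extraction. Thus $Z(\lambda')\le W/2$ and the level is not changed. This proves (9).

By (9) and $\psi\le\varphi$, we have $Z(\lambda)\ge\gamma$ while $y^\circ\in S$. So $y^\circ$ has been deleted by an extraction when the loop ends, and Lemma 2 applies. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $Q\ge2$. Algorithm 2, with public random coins, solves (1) with probability at least $2/3$ in

$$
O\Big(1+\frac{s\log\Lambda}{\log Q}\Big)
$$

rounds. Each message has $(Q\,l\,p\log\Lambda)^{O(1)}$ bits. In particular, $O(s)$ rounds suffice with messages of $\Lambda^{O(1)}$ bits.

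*Proof.* Let $S'$ be the set kept in step 3. By antisymmetry, at least half of the ordered pairs in $S'\times S'$ have $\theta\ge0$. So $|S'|^2/2\le|S'|\,U/(2Q)$, which gives $|S'|\le U/Q$.

It follows that $|S|\le U$ at the start of each iteration and that $S$ is empty at the end. Each iteration makes at most $4Q$ extractions, so $|\mathcal L|\le4QN$. There are $N+1$ rounds, and every message has $O((QlNp\log\Lambda)^2)$ bits.

Suppose $z^\circ\in S$ after step 1. Call $z'\in S$ *bad* if the event in (8) occurs at $(z^\circ,z')$ for some agent. If $z'$ is not bad and $z'\notin S(z^\circ)$, then (4) gives

$$
\theta(z^\circ,z')\le\langle T(z^\circ),z^\circ-z'\rangle-\frac\sigma2\|z^\circ-z'\|^2+2\gamma\le-7\gamma<0 .
$$

After step 1 we have $|S(z^\circ)|\le U/(4Q)$. So $z^\circ$ survives step 3 unless more than $U/(4Q)$ points are bad. The expected number of bad points is at most $l\delta U$. By Markov's inequality, $z^\circ$ is deleted in step 3 with probability at most $4Ql\delta=1/(3N)$.

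With probability at least $2/3$, therefore, $z^\circ$ leaves $S$ through an extraction, and Lemma 2 applies. ∎

**Remark 1.** These are bounds on communication only. In Algorithm 1 each agent computes its responses to all $\Lambda^{O(s)}$ candidates, and the protocol of Lemma 4 is obtained by solving a very large finite game. We do not know whether the same numbers of rounds are possible in polynomial time.

**Remark 2.** Algorithm 1 does not need to know $s$. Its round bound holds for any guess of $s$, and the residual in Lemma 2 certifies success. So one can double the guess until the test passes.

### 7.2 Lower bounds

**Theorem 3.** There is an absolute constant $C$ with the following property. Consider randomized protocols with $B$-bit messages that, with probability at least $2/3$, solve every problem satisfying Assumptions 1 and 2 with $l=2$ and $m=\tilde n=0$.

(a) If $s\ge C$, $\log h\ge C\log^2s$, $\Lambda=h^C$ and $B\le h^{1+1/(8\log s)}$, then at least $s/3-3$ rounds are necessary.

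(b) Fix an integer $\alpha\ge1$. If $h$ is sufficiently large in terms of $\alpha$, $s\le\log h$, $\Lambda=h^{C\alpha}$ and $B\le h^\alpha$, then at least $s/(\alpha+1)-3$ rounds are necessary.

Both bounds hold already for the costs $\frac12\|x^k-\mathbf 1\|^2$ on unit boxes.

Part (a) covers the messages of Theorem 1. For two agents and $\log h=\Theta(\log^2s)$, that theorem is therefore optimal up to a factor $O(\log^2s)$. For fixed $\alpha\ge5$, part (b) matches Theorem 2 with $Q=h$ up to a constant factor.

*Proof.* We reduce from pointer chasing. Each of two parties holds a map $[K]\to[K]$. Let $\pi_t$ be the first party's map for odd $t$ and the second party's for even $t$. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. Nisan and Wigderson [20] proved that a randomized protocol that computes $a_n$ with probability at least $2/3$, using at most $n-1$ alternating messages, communicates $\Omega(K/n^2)-O(n\log K)$ bits.

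Two agents can run $N$ rounds as $N+1$ alternating messages, and one more message announces the answer. So there is an absolute constant $C_0$ such that, if

$$
K\ge C_0n^3(B+\log K),\tag{10}
$$

then at least $n-2$ rounds are needed for a given agent to learn $a_n$. We may assume $n\ge3$ below, since the claims are otherwise trivial.

*The reduction.* Suppose that for $a\in[K]$ we have vectors $e_a\in\{0,1\}^{h_0}$ with exactly $s_0$ ones, and vectors $u_a\in[0,1]^{h_0}$, such that

$$
\langle u_a,e_a\rangle=0,\qquad 1\le\langle u_a,e_{a'}\rangle\le\rho\quad\text{for }a\ne a'.\tag{11}
$$

Put $\omega_{n+1}=0$ and $\omega_t=\rho\,\omega_{t+1}+2$. For $t=1,\dots,n$, the holder of $\pi_{t+1}$ gets variables $x_{t,a}\in[0,1]$, $a\in[K]$, each with cost $\frac12(x_{t,a}-1)^2$. Let $x_0$ be the constant indicator vector of $a_0$. The coupled constraints are

$$
\sum_ax_{t,a}\Big(\omega_tu_a-\frac{\mathbf 1-e_a}{s_0}\Big)-\omega_t\sum_ax_{t-1,a}\,u_{\pi_t(a)}\le0,\qquad t=1,\dots,n.\tag{12}
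$$

Each agent knows the coefficients of its own variables, and agent 1 knows the constant term. If $nh_0<h$, we add trivial constraints with slack one.

We claim that the solution has $x_t$ equal to the indicator of $a_t$, with multipliers $y_t=e_{a_t}$. At this point the left side of (12) is $-(\mathbf 1-e_{a_t})/s_0$. So feasibility and complementary slackness hold.

In the Lagrangian, the constraints contribute a linear term in $x_{t,a}$. Its coefficient is zero for $a=a_t$, and otherwise it is at least $\omega_t-1-\rho\,\omega_{t+1}=1$. The minimizer over $[0,1]$ is $1$ in the first case and $0$ in the second. This proves the claim.

Exactly $ns_0$ constraints are active, and the others have slack at least $1/s_0$. Assumptions 1 and 2 hold if $s\ge ns_0$ and $\Lambda$ is at least a fixed power of $hK\omega_1$. Solving the problem reveals $a_n$ to the owner of $x_n$. It remains to construct vectors satisfying (11) for which (10) holds.

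*Part (b).* Let $s_0=\alpha+1$, $n=\lfloor s/s_0\rfloor$ and $h_0=s_0\lfloor h/s\rfloor$. Let $a$ range over the words of length $s_0$ in an alphabet of size $\lfloor h/s\rfloor$. Take $e_a$ to be the concatenation of the indicator vectors of its letters, and $u_a=\mathbf 1-e_a$.

Then $\langle u_a,e_{a'}\rangle$ is the Hamming distance, so (11) holds with $\rho=s_0$. We have $\omega_1\le2ns_0^n\le2nh$. Finally, $K=\lfloor h/s\rfloor^{\alpha+1}$ satisfies (10) for large $h$.

*Part (a).* Let $s_0=3$, $n=\lfloor s/3\rfloor$ and $h_0=\lfloor h/n\rfloor$. Put

$$
L=\lceil\log n\rceil,\qquad D=\Big\lfloor\tfrac12(h_0/4)^{1/(2L+3)}\Big\rfloor .
$$

We use the standard greedy construction of a hypergraph of large girth. Take a maximal family of triples on $h_0$ points with all degrees at most $D$ and no Berge cycle of length at most $2L+2$. The distance between two points is the least number of triples in a chain joining them. A ball of radius $2L+2$ has at most $(2D)^{2L+3}\le h_0/4$ points.

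If more than $h_0/2$ points had degree below $D$, three of them would be at mutual distance greater than $2L+2$, and their triple could be added. Hence the number of triples is $K\ge h_0D/6$. Also $K\le h_0^2$.

Let $e_a$ be the indicator of the triple $a$. Define $v_a(i)=\frac13(-\frac12)^j$ if the point $i$ is at distance $j\le L$ from $a$, and $v_a(i)=0$ otherwise. Then $\langle v_a,e_a\rangle=1$.

Let $a'\ne a$ be a triple whose nearest point is at distance $j\le L$ from $a$. Its other two points are at distance $j+1$, since otherwise there would be a cycle of length at most $2j+2$. So $\langle v_a,e_{a'}\rangle=0$ if $j<L$. For every $a'\ne a$ it follows that $|\langle v_a,e_{a'}\rangle|\le\eta$, where $\eta=2^{-L}/3$. The vectors

$$
u_a=\frac{\frac13\mathbf 1-v_a}{1-\eta}\in[0,1]^{h_0}
$$

satisfy (11) with $\rho=1+3\eta\le1+1/n$. Hence $\omega_1\le6n$.

If $C$ is large enough, then $D\ge h^{1/(4\log s)}$, and so

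$$
\frac K{h^{1+1/(8\log s)}}\ge\frac{h^{1/(8\log s)}}{12n}\ge\frac{s^{C/8}}{12n}.
$$

This implies (10). ∎

## 8 Application to DC optimal power flow

Consider the DC model of [1] on a connected grid. Let agent $k$ control the vector $x^k\in\mathcal X^k$ of net injections at its buses. Eliminating the phase angles gives

$$
\min\ \sum_kf^k(x^k)\quad\text{s.t.}\quad\sum_k\mathbf 1^\top x^k=0,\qquad -F^{\max}\le\sum_kH^kx^k\le F^{\max},
$$

where $H^k$ holds the power transfer distribution factors of these buses and $F^{\max}$ holds the line limits. This is problem (1) with $m=1$ and $\tilde n=0$.

Suppose Assumption 1 holds and at most $c$ line limits are within $1/\Lambda$ of binding at the optimum. Theorem 1 then finds the optimal injections to accuracy $1/\Lambda$ in

$$
O\big((c+1)\log\Lambda\,\log^2l\big)
$$

rounds in expectation. In each round an agent announces only the cost, total injection and line flows of one trial schedule, plus one control number. The agents need no advance knowledge of which lines are congested.

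The bound is of interest when an agent's cost function or feasible set is too complicated to transmit, as for an aggregator with a large internal network.
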